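# Tight Complexity of Constant-Parameter Zeroth-Order Gradient Descent Ascent for Nonconvex-Strongly Concave Minimax Problems with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Liu proposed a single-directional and a multi-directional zeroth-order stochastic gradient descent ascent method (SD-ZO-SGDA and MD-ZO-SGDA) for nonconvex-strongly concave minimax problems with decision-dependent distributions. We determine the worst-case complexity of both methods under the best constant step-sizes and smoothing parameters. With $m$ directions per iteration and $b$ samples per point, the number of iterations needed to bring the average squared primal gradient below $\epsilon^2$ is
$$\Theta\Big(\frac{\kappa^2}{\epsilon^2}+\frac{\kappa^3d}{m\epsilon^6}+\frac{\kappa^4d^2\sigma^2}{mb\,\epsilon^6}\Big),$$
where $\kappa$ is the condition number, $d$ the total dimension and $\sigma^2$ the noise variance. This holds for $\kappa\ge4$, equal primal and dual dimensions of at least two, and small $\epsilon$, over globally smooth problems with bounded initial error and a compact dual set of unrestricted diameter. On this class, both methods have sample complexity $\Theta(d^2\kappa^4\epsilon^{-6})$ for fixed $\sigma>0$. Their iteration complexities differ: MD-ZO-SGDA needs $\Theta(\kappa^2\epsilon^{-2})$ iterations, whereas SD-ZO-SGDA needs $\Omega(d\kappa^3\epsilon^{-6})$, even with exact function values. A separate example with a fixed dual set disproves the guarantee stated for SD-ZO-SGDA with accuracy-independent step-sizes. The lower bounds concern these methods, not arbitrary algorithms.

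**Keywords:** Zeroth-order methods, lower bounds, minimax problems, decision-dependent distributions, nonconvex-strongly concave.

## 1 Introduction

When prices or other decisions change the data that are observed afterwards, competition between two decision makers leads to the stochastic minimax problem with decision-dependent distributions (SMDD)
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y}\;F(x,y):=\mathbb E_{\xi\sim\mathcal D(x,y)}[f(x,y,\xi)].\tag{1}$$
The map $\mathcal D$ is unknown, so samples give unbiased estimates of the value of $F$ but not of its gradient.

Wood and Dall'Anese [15] introduce SMDD and analyze a zeroth-order method in the strongly convex-strongly concave case. Gao and Liu [4] treat nonconvex problems by learning a location-scale model of $\mathcal D$. Luo and Liu [10] dispense with such a model and run gradient descent ascent with two-point estimators. Their SD-ZO-SGDA spends a batch of samples on one random direction per player, and their MD-ZO-SGDA spends it on many directions. The bounds they state favor the second method by a factor $d\kappa$ in samples and a factor $d^3\kappa$ in iterations.

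We ask how far these bounds can be improved by any constant choice of parameters. We use the average stationarity criterion of [10] and the class and parameter range described in the abstract. The answer is as follows, with $\sigma>0$ fixed.

| | Stated in [10] | Best constant parameters |
|---|---|---|
| SD-ZO-SGDA, iterations | $\mathcal O(d^3\kappa^3\epsilon^{-2})$ | $\Theta(d\kappa^3\epsilon^{-6})$ |
| SD-ZO-SGDA, samples | $\mathcal O(d^3\kappa^5\epsilon^{-6})$ | $\Theta(d^2\kappa^4\epsilon^{-6})$ |
| MD-ZO-SGDA, iterations | $\mathcal O(\kappa^2\epsilon^{-2})$ | $\Theta(\kappa^2\epsilon^{-2})$ |
| MD-ZO-SGDA, samples | $\mathcal O(d^2\kappa^4\epsilon^{-6})$ | $\Theta(d^2\kappa^4\epsilon^{-6})$ |

Our contributions are the following.

- We prove a lower bound for all positive constant step-sizes and smoothing parameters and all $m$ and $b$ (Theorem 1). Its two $\epsilon^{-6}$ terms persist if the first quarter of the run is discarded. One of them is present without sampling noise. It arises because the multiplier of an active dual constraint can grow to order $1/\epsilon$ along the run, and random directions spread it over the free coordinates. The hard problems are convex in $x$, and the diameters of their dual sets depend on the parameters.

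- We prove a matching upper bound for all $m$ and $b$ that does not depend on the diameter (Theorem 2). In particular, $m=b=1$ attains the best sample complexity, which removes the trade-off between batch size and total samples described in [10]. The rates stated there for MD-ZO-SGDA turn out to be sharp, but on our class they require a different tuning.

- We give a three-variable problem, satisfying all the assumptions of [10], on which SD-ZO-SGDA with any fixed step-sizes has a positive error floor for all batch sizes and smoothing parameters (Proposition 1).

We now describe the closest earlier work.

**Complexity of Gradient Descent Ascent.** Lin et al. [8] prove that two-timescale stochastic gradient descent ascent needs $\mathcal O(\kappa^3\epsilon^{-4})$ stochastic gradients with large batches. Yang et al. [17] avoid large batches for unconstrained problems under a Polyak–Łojasiewicz condition, and Ha [5] proves matching lower bounds for the two-timescale method on that larger class. Li et al. [7] study the local behavior through quadratic problems. For general first-order methods, the optimal leading stochastic term is now known to be $\kappa\epsilon^{-4}$ [16, 19, 20]. In these models the gradient estimate is unbiased and its variance is given, whereas here both bias and variance depend on the tuning and on the trajectory. Our upper bound follows the tracking argument of [8]. It uses an exponential average of the iterates, as in [18], but only in the proof. Measuring noise amplification through an impulse response is standard; see [11].

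**Zeroth-Order Methods.** Wang et al. [14] analyze zeroth-order descent ascent for static distributions. For decision-dependent minimization, Hikima and Takeda [6] and Liu et al. [9] obtain $\mathcal O(d^2\epsilon^{-6})$ samples. Shamir [13] and Rajaraman and Han [12] prove lower bounds for noisy convex minimization. Like the construction in [12], our Problem B surrounds a narrow, nearly flat region by steep walls. A lower bound for constant-step zeroth-order SGD under interpolation appears in [2]. We know of no earlier lower bound for the two methods of [10].

Section 2 fixes the problem class and the algorithm. Sections 3 and 4 prove the lower and upper bounds. Section 5 gives the example with a fixed dual set.

## 2 Preliminaries

Let $d=d_1+d_2$, $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$ and $\Phi^*=\inf\Phi$. Let $y^*(x)$ be the maximizer and $P_{\mathcal Y}$ the Euclidean projection. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Coordinates carry superscripts in parentheses, and $c,C$ denote positive absolute constants.

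**Assumption 1.** For all $(x,y)$, $\mathbb E_{\xi\sim\mathcal D(x,y)}[(f(x,y,\xi)-F(x,y))^2]\le\sigma^2$.

**Assumption 2.** On $\mathbb R^{d_1}\times\mathbb R^{d_2}$, $F$ has an $L$-Lipschitz gradient and is $\tau$-strongly concave in $y$. We set $\kappa=L/\tau$.

**Assumption 3.** The set $\mathcal Y$ is compact and convex, and the initial point satisfies $y_0\in\mathcal Y$.

**Assumption 4.** $\Phi(x_0)-\Phi^*+\tau\|y_0-y^*(x_0)\|^2+\|\nabla_yF(x_0,y_0)\|^2/L\le\Delta$.

Let $\mathcal P$ be the class of problems, with their initial points, that satisfy Assumptions 1–4 for given $d_1,d_2,L,\tau,\sigma,\Delta$. Assumption 2 is imposed on the whole space because the estimators evaluate $F$ outside $\mathcal Y$. The class places no bound on the diameter of $\mathcal Y$. In [10], the diameter serves only to bound $\|y_0-y^*(x_0)\|$, which Assumption 4 does directly.

Dividing $f$ by $L$, we take $L=1$ and $\tau=1/\kappa$ in all statements except Corollary 1. By [8, Lemma 4.3], $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$, and $\nabla\Phi$ is $2\kappa$-Lipschitz.

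### 2.1 Two-Point Gradient Estimators

At a point $(x,y)$, draw independent uniform unit vectors $u_i\in\mathbb R^{d_1}$ and $v_i\in\mathbb R^{d_2}$ for $i=1,\dots,m$. Let $f_i^0,f_i^1,f_i^2$ be the means of $f$ over $b$ fresh samples at $(x,y)$, $(x+\mu_1u_i,y)$ and $(x,y+\mu_2v_i)$, respectively. Set
$$G=\frac{d_1}{m\mu_1}\sum_{i=1}^m(f_i^1-f_i^0)u_i,\qquad H=\frac{d_2}{m\mu_2}\sum_{i=1}^m(f_i^2-f_i^0)v_i.\tag{2}$$
Let $F_{\mu_1}$ be the average of $F$ over the ball of radius $\mu_1$ in $x$, and $F_{\mu_2}$ its average over the ball of radius $\mu_2$ in $y$. The identity of [3] gives
$$\mathbb EG=\nabla_xF_{\mu_1}(x,y),\qquad\mathbb EH=\nabla_yF_{\mu_2}(x,y).\tag{3}$$
Thus $\|\mathbb EG-\nabla_xF\|\le\mu_1$, and each estimator is unbiased when $F$ is quadratic in the corresponding variable.

**Lemma 1.** Under Assumptions 1 and 2, $G$ and $H$ are uncorrelated. If $\mu_1=\mu_2=\mu$, both $\mathbb E\|G-\mathbb EG\|^2$ and $\mathbb E\|H-\mathbb EH\|^2$ are at most
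$$\frac1m\Big(2d\|\nabla F(x,y)\|^2+\frac{d^2\mu^2}2+\frac{2d^2\sigma^2}{b\mu^2}\Big).$$

*Proof.* The terms with different $i$ are independent and identically distributed, so we may take $m=1$. Given $u$ and $v$, the errors of the three sample means are independent and centered. The only error shared by $G$ and $H$ contributes a multiple of $\mathbb E[u]\,\mathbb E[v]^\top=0$ to their covariance. The noise-free parts are independent. This proves the first claim.

Smoothness gives $(F(x+\mu u,y)-F(x,y))^2\le2\mu^2\langle\nabla_xF,u\rangle^2+\mu^4/2$, and sampling adds at most $2\sigma^2/b$ to the second moment of $f^1-f^0$. Since $\mathbb E[uu^\top]=I/d_1$, the bound for $G$ follows. The proof for $H$ is the same. □

### 2.2 The Algorithm and Its Complexity

With $G_t,H_t$ computed by (2) at $(x_t,y_t)$, the algorithm ZO-SGDA performs
$$x_{t+1}=x_t-\eta_xG_t,\qquad y_{t+1}=P_{\mathcal Y}(y_t+\eta_yH_t).\tag{4}$$
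Each iteration uses $3mb$ samples. SD-ZO-SGDA is the case $m=1$, and MD-ZO-SGDA is the case $b=1$. The stationarity criterion of [10] is
$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla\Phi(x_t)\|^2\le\epsilon^2.\tag{5}$$
Let $T^*(m,b)$ be the least $T$ for which some constants $\eta_x,\eta_y,\mu_1,\mu_2>0$ guarantee (5) on every problem in $\mathcal P$. These constants may depend on $\epsilon,m,b$ and on all parameters of the class.

## 3 ZO-SGDA: Hard Problems and Lower Bound Analysis

We define the hard problems in Section 3.1 and derive necessary conditions on the parameters in Section 3.2. Throughout this section,
$$d_1=d_2=n\ge2,\qquad\kappa\ge4,\qquad\epsilon^2\le10^{-4}\Delta.\tag{6}$$

### 3.1 Hard problems

In each problem, $f(x,y,\xi)=\xi$, and $\mathcal D(x,y)$ gives probability $1/2$ to each of $F(x,y)\pm\sigma$.

**Problem A.** Write $x=(x',\alpha)$ and $y=(y',\omega)$ with $x',y'\in\mathbb R^{n-1}$. Let $\lambda=64\epsilon^2/\Delta$, $\alpha^*=\Delta/(8\epsilon)$, and
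$$F=\tfrac12\langle x',y'\rangle-\tfrac\tau2\|y\|^2+\tfrac\lambda2(\alpha-\alpha^*)^2-\tfrac12\alpha\omega,\qquad\mathcal Y=\mathbb R^{n-1}\times[0,\infty).$$
Start at $y_0=0$, $\alpha_0=0$ and any $x_0'$ with $\|x_0'\|^2=\tau\Delta/2$. The Hessian has norm at most $1/2+\max\{\lambda,\tau\}\le1$. Direct maximization gives
$$\Phi=\tfrac\kappa8\|x'\|^2+\tfrac\lambda2(\alpha-\alpha^*)^2+\tfrac\kappa8\alpha_-^2,$$
so that
$$\nabla_{x'}\Phi=\tfrac\kappa4x',\qquad|\partial_\alpha\Phi|\ge\lambda|\alpha-\alpha^*|,\qquad\lambda\alpha^*=8\epsilon.\tag{7}$$
The three terms of Assumption 4 are at most $9\Delta/16$, $\Delta/8$ and $\Delta/32$. **Problem A°** is obtained by deleting the term $\alpha\omega/2$. It satisfies the same bounds.

**Problem B.** Let $\theta=\sqrt{\tau/(n-1)}$, $\mathcal Y=\mathbb R^n$, $(x_0,y_0)=0$, and
$$F=\tfrac12x^{(1)}y^{(1)}-\tfrac\tau2\|y\|^2-h(y),\qquad h(y)=\frac1{16}\sum_{j=2}^n\sum_\pm\big(\pm y^{(j)}-\theta y^{(1)}\big)_+^2 .$$
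The function $h$ is convex with a $\frac14$-Lipschitz gradient, so Assumption 2 holds. It is even in each $y^{(j)}$, $j\ge2$, so these coordinates vanish at the maximizer. There $h=\frac\tau8(y^{(1)})_-^2$. Hence the first coordinate of $y^*(x)$ is $\kappa x^{(1)}/2$ for $x^{(1)}\ge0$ and $2\kappa x^{(1)}/5$ otherwise. Consequently,
$$\|\nabla\Phi(x)\|\ge\kappa|x^{(1)}|/5.\tag{8}$$
All terms of Assumption 4 vanish.

**Problem C.** Let $F=\frac12x^{(1)}y^{(1)}-\frac14\|y\|^2$ and $\mathcal Y=\mathbb R^n$. Start at $y_0=0$ and $x_0=(\sqrt\Delta,0,\dots,0)$. Then $\Phi=(x^{(1)})^2/4$, and Assumptions 2 and 4 hold.

These dual sets are unbounded, but they can be truncated without affecting the run. Fix the parameters and $T$. The directions and the noise are bounded, so $y_t$ and $y^*(x_t)$, $t\le T$, lie in a deterministic cube $[-R,R]^n$. Intersecting $\mathcal Y$ with this cube changes neither the iterates nor $\Phi(x_t)$, $\nabla\Phi(x_t)$ and $y^*(x_t)$. The infimum of $\Phi$ remains zero, because $F(x,0)\ge0$. The truncated problems therefore belong to $\mathcal P$, and we may compute with the untruncated ones.

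### 3.2 Lower bound analysis of ZO-SGDA

We start with the variance of the dual estimator and a scalar recursion.

**Lemma 2.** In Problem A, every coordinate of $H$ has variance at least
$$\frac1m\Big(\frac12\|\nabla_yF(x,y)\|^2+\frac{2n\sigma^2}{b\mu_2^2}\Big).$$

*Proof.* Take $m=1$ and put $\gamma=\nabla_yF(x,y)$. Then
$$H=n\langle\gamma,v\rangle v+\frac n{\mu_2}\Big(\nu-\frac{\tau\mu_2^2}2\Big)v,$$
where $\nu$ is centered, independent of $v$, and has variance $2\sigma^2/b$. The first term is even in $v$ and the second is odd, so they are uncorrelated. Each coordinate of the second has variance at least $2n\sigma^2/(b\mu_2^2)$. By the fourth moments of the sphere, coordinate $j$ of the first has variance
$$\frac{n(\|\gamma\|^2+2(\gamma^{(j)})^2)}{n+2}-(\gamma^{(j)})^2\ge\frac{\|\gamma\|^2}2.\qquad\square$$

**Lemma 3.** Let $p,q>0$, and define
$$\varphi_0=\varphi_1=1,\qquad\varphi_{t+2}=(2-p)\varphi_{t+1}-(1-p+q)\varphi_t,\qquad e_t=\varphi_{t+1}-\varphi_t.$$

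(i) If $p\le1$, then $\min\{1,1-p+q\}^{2t}\le5(\varphi_t^2+\varphi_{2t}^2)$ for all $t$.

(ii) If $K\ge1$ and $\sum_{t=K}^{4K}\varphi_t^2\le K/50$, then $pK\ge1/4$ and $\sum_{k<2K}e_k^2\ge q/(7p)$.

(iii) If $p\ge5$, then $\max\{|\varphi_t|,|\varphi_{t+1}|\}\ge1/9$ for all $t$.

*Proof.* Let $z_1,z_2$ be the roots of $z^2-(2-p)z+(1-p+q)$, with $|z_1|\ge|z_2|$.

(i) The Cayley–Hamilton theorem, applied to the $t$-th power of the companion matrix, gives
$$(1-p+q)^t=(z_1^t+z_2^t)\varphi_t-\varphi_{2t}.$$
If $|z_1|\le1$, the right side is at most $2|\varphi_t|+|\varphi_{2t}|$. Real roots lie in $(1-p,1)$, so otherwise the roots are conjugate and $|z_1|^2=1-p+q>1$. Dividing by $|z_1|^{2t}$ then gives $1\le2|\varphi_t|+|\varphi_{2t}|$. In both cases the Cauchy–Schwarz inequality yields (i).

(ii) Suppose that $p\le1$ and that either $pK<1/4$ or $q>p$. Then (i) gives $\varphi_t^2+\varphi_{2t}^2\ge1/20$ for $K\le t<2K$. Summing gives $K/20\le2K/50$, a contradiction. Hence $pK\ge1/4$, and either $q\le p$ or $q>p>1$.

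Put $S=\sum_{k<2K}e_k^2$. If $q>p>1$, then $S\ge e_1^2=q^2\ge q/p$. Now let $q\le p$. The recursion reads
$$e_{t+1}-e_t+(p-q)e_t+q\varphi_{t+1}=0.$$
Multiplying by $e_{t+1}+e_t=\varphi_{t+2}-\varphi_t$ and summing over $t<k$, we obtain
$$e_k^2+q\varphi_k\varphi_{k+1}+(p-q)\sum_{t<k}e_t(e_t+e_{t+1})=q.$$
Averaging over $K\le k<2K$ gives $q\le S/K+q/50+2pS\le6pS+q/50$, which proves the claim.

(iii) Since $z_1+z_2\le-3$, we have $|z_1|\ge3/2$. Write $M_t=\max\{|\varphi_t|,|\varphi_{t+1}|\}$. The recursion gives
$$\varphi_{t+1}-z_1\varphi_t=(1-z_1)z_2^t,\qquad\varphi_{t+1}-z_2\varphi_t=(1-z_2)z_1^t.$$
The first identity implies $5M_t\ge|z_2|^t$, which suffices if $|z_2|\ge1$. Otherwise it implies $5M_t\ge1-t|1-z_2|$. The second then implies $2M_t\ge|1-z_2|(3/2)^t\ge t|1-z_2|/2$. Thus $9M_t\ge1$. □

Now fix $m,b,T$ and $\eta_x,\eta_y,\mu_1,\mu_2>0$, and put
$$K=\lfloor T/4\rfloor,\qquad p=\eta_y\tau,\qquad q=\eta_x\eta_y/4.$$
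We consider the requirement
$$\sum_{t=K}^T\mathbb E\|\nabla\Phi(x_t)\|^2\le(T+1)\epsilon^2\quad\text{on every problem in }\mathcal P.\tag{9}$$
It follows from a guarantee of (5), and also from the same guarantee with the first quarter of the run discarded. In Problem A, $\|\nabla\Phi(x_0)\|\ge8\epsilon$, so (9) forces $K\ge1$. Hence $T+1\le8K$.

**Lemma 4.** Suppose that (6) and (9) hold. Then $\eta_xT\ge\Delta/(128\epsilon^2)$, $pK\ge1/4$, and
$$\kappa^3\eta_x\Big(\frac{n\Delta^2}{8192\,m\epsilon^2}+\frac{n^2\sigma^2}{mb\mu_2^2}\Big)\le896\,\epsilon^2.\tag{10}$$

*Proof.* In Problem A° the estimators are unbiased, so $|\mathbb E\,\partial_\alpha\Phi(x_t)|=8\epsilon|1-\eta_x\lambda|^t$. If $\eta_x\lambda T\le1/2$, this is at least $4\epsilon$ for all $t\le T$. The left side of (9) is then at least $48K\epsilon^2$, a contradiction. This proves the first claim.

In Problem A the projection does not act on $y'$. Therefore
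$$x'_{t+1}=x'_t-\eta_x\big(\tfrac12y'_t+\chi_t\big),\qquad y'_{t+1}=y'_t+\eta_y\big(\tfrac12x'_t-\tau y'_t+\zeta_t\big),$$
where $\chi_t,\zeta_t$ are martingale differences. They are conditionally uncorrelated by Lemma 1. The homogeneous system has trace $2-p$ and determinant $1-p+q$. Its first component is $\varphi_t$ when started from $(1,0)$, and $2e_t$ when started from $(0,\eta_y)$. Hence
$$x'_t=\varphi_tx'_0+\sum_{s<t}\big(2e_{t-1-s}\zeta_s-\eta_x\varphi_{t-1-s}\chi_s\big),$$
and orthogonality gives
$$\mathbb E\|x'_t\|^2\ge\frac{\tau\Delta}2\varphi_t^2+4\sum_{s<t}e_{t-1-s}^2\,\mathbb E\|\zeta_s\|^2.\tag{11}$$

By (7) and (9), $\sum_{t=K}^T\mathbb E\|x_t'\|^2\le128K\epsilon^2/\kappa^2$. The first term of (11) therefore gives
$$\sum_{t=K}^{4K}\varphi_t^2\le\frac{256K\epsilon^2}{\kappa\Delta}\le\frac K{50}.$$
Lemma 3(ii) now yields $pK\ge1/4$ and $\sum_{k<2K}e_k^2\ge\kappa\eta_x/28$. In the second term of (11), keep only $K\le s<2K$ and $t-1-s<2K$. This gives
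$$\frac{\kappa\eta_x}{28}\sum_{s=K}^{2K-1}\mathbb E\|\zeta_s\|^2\le\frac{32K\epsilon^2}{\kappa^2}.\tag{12}$$

It remains to bound the noise from below. By (7), $\alpha_s<\alpha^*/2$ implies $\|\nabla\Phi(x_s)\|\ge4\epsilon$. So (9) gives $\sum_{s=K}^{2K-1}\mathbb P(\alpha_s<\alpha^*/2)\le K/2$. When $\alpha_s\ge\alpha^*/2$, we have $|\partial_\omega F|=\alpha_s/2+\tau\omega_s\ge\alpha^*/4$. Thus
$$\sum_{s=K}^{2K-1}\mathbb E\|\nabla_yF(x_s,y_s)\|^2\ge\frac{K(\alpha^*)^2}{32}=\frac{K\Delta^2}{2048\epsilon^2}.$$
Applying Lemma 2 to the $n-1\ge n/2$ coordinates of $\zeta_s$ and substituting into (12) proves (10). □

Inequality (10) leaves open the possibility of suppressing the sampling noise with a large $\mu_2$. The next lemma excludes it.

**Lemma 5.** Suppose that (6) and (9) hold. Then $\mu_2\le900\,\epsilon/\sqrt\kappa$.

*Proof.* In Problem B, at every $y$,
$$-\partial_1h(y)=\frac\theta8\sum_{j=2}^n\sum_\pm\big(\pm y^{(j)}-\theta y^{(1)}\big)_+\ge\frac\theta8\sum_{j=2}^n|y^{(j)}|-\frac\tau8y^{(1)}.$$
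Let $w$ be uniform in the unit ball. Comparison with a Gaussian vector gives $\mathbb E|w^{(j)}|\ge\frac n{n+1}\sqrt{2/(\pi n)}\ge1/(2\sqrt n)$. By symmetry, $\mathbb E|y^{(j)}+\mu_2w^{(j)}|\ge\mu_2\mathbb E|w^{(j)}|$. Hence (3) implies, at every $(x,y)$,
$$\mathbb EH^{(1)}\ge\tfrac12x^{(1)}-\tfrac98\tau y^{(1)}+\beta,\qquad\beta:=\sqrt\tau\,\mu_2/24.$$

Let $X_t=\mathbb Ex_t^{(1)}$ and $Y_t=\mathbb Ey_t^{(1)}$. Then
$$X_{t+1}-X_t=-\tfrac12\eta_xY_t,\qquad Y_{t+1}\ge(1-\tfrac98p)Y_t+\eta_y(\tfrac12X_t+\beta).$$
Eliminating $Y_t$, we obtain
$$(X_{t+2}-2X_{t+1}+X_t)+\tfrac98p(X_{t+1}-X_t)+qX_t\le-2q\beta.\tag{13}$$

Let $(\pi_t)$ be the threefold convolution of the indicator of $\{0,\dots,K-1\}$, shifted to have support $\{K,\dots,4K-3\}$. It has sum $K^3$ and satisfies $0\le\pi_t\le K^2$. Its first and second differences are bounded in absolute value by $K$ and $2$. Multiplying (13) by $\pi_t$ and summing by parts gives
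$$2q\beta K^3\le\big(2+\tfrac98pK+qK^2\big)\sum_{t=K}^{4K-1}|X_t|.$$
By (8), (9) and the Cauchy–Schwarz inequality, the last sum is at most $25K\epsilon/\kappa$.

Lemma 4 and (6) give $\eta_xK\ge8$. Hence $p/(qK)=4\tau/(\eta_xK)\le1/8$. Since $pK\ge1/4$, also $1/(qK^2)\le1/2$. The factor in parentheses is therefore at most $3qK^2$. It follows that $\beta\le37.5\,\epsilon/\kappa$, which is the claim. □

**Theorem 1 (Lower Bounds).** Suppose that (6) holds. Let $m,b\ge1$, and let $\eta_x,\eta_y,\mu_1,\mu_2$ be any positive constants.

(i) If (9) holds, then
$$T\ge c\Big(\frac{\kappa^3d\Delta^3}{m\epsilon^6}+\frac{\kappa^4d^2\sigma^2\Delta}{mb\,\epsilon^6}\Big).$$

(ii) If (5) holds on every problem in $\mathcal P$, then in addition $T\ge c\,\kappa^2\Delta/\epsilon^2$.

*Proof.* For (i), substitute $\eta_x\ge\Delta/(128\epsilon^2T)$ and Lemma 5 into (10).

For (ii), first consider Problem C. There $\mathbb Ex_t^{(1)}/\sqrt\Delta$ is the sequence of Lemma 3 with $\eta_y/2$ in place of $p$. If $\eta_y\ge10$, Lemma 3(iii) shows that the left side of (5) is at least $\Delta/972>\epsilon^2$. Hence $\eta_y<10$, and $p<10/\kappa$.

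Return to Problem A. By (5), (7) and (11),
$$\frac{\kappa\Delta}{32}\sum_{t=0}^T\varphi_t^2\le(T+1)\epsilon^2 .$$
If $p>1$, then $\kappa<10$, and the sum is at least $\varphi_0^2\ge\kappa/10$. If $p\le1$, Lemma 3(i) gives $\varphi_t^2+\varphi_{2t}^2\ge1/20$ for all $t\le1/(2p)$. These indices satisfy $2t\le4K\le T$, because $pK\ge1/4$. The sum is then at least $1/(80p)\ge\kappa/800$. In both cases (ii) follows. □

**Remark 1.** Lemmas 4 and 5 also test particular tunings. Theorem 2(i) of [10] takes $\eta_x=\Theta(\kappa^{-2})$, $\mu_2=\Theta(\epsilon/\kappa)$ and $m=\Theta(d^2\kappa^2\epsilon^{-4})$. For fixed $\sigma>0$, the left side of (10) is then of order at least $\kappa\epsilon^2$. So this tuning cannot give (5) on $\mathcal P$ for large $\kappa$. Its analysis uses [10, Lemma 4], which bounds the second moment of the averaged estimator by $\mathcal O(1/m)$. Only the variance has this order, since the second moment is at least $\|\nabla_xF_{\mu_1}\|^2$.

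## 4 ZO-SGDA: Parameter Choice and Convergence Analysis

Section 4.1 gives parameters that meet the necessary conditions of Section 3, and Section 4.2 proves that they suffice. Here $d_1$, $d_2$ and $\kappa\ge1$ are arbitrary.

### 4.1 Parameter choice

Given $m$ and $b$, put
$$W=\frac{3\cdot10^4\,d\Delta^2}{m\epsilon^2}+\frac{48\kappa d^2\sigma^2}{mb\,\epsilon^2},\qquad\eta=\min\Big\{\frac1{16\kappa^2},\frac{\epsilon^2}{400\kappa^3W}\Big\},$$
and choose
$$\eta_x=\eta,\qquad\eta_y=16\kappa^2\eta,\qquad\mu_1=\mu_2=\mu=\frac\epsilon{\sqrt{24\kappa}},\qquad T+1=\Big\lceil\frac{8\Delta}{\eta\epsilon^2}\Big\rceil.\tag{14}$$
Then $\eta_y\le1$ and $p=\eta_y\tau=16\kappa\eta\le1$. We will show that $W$ bounds the variance of the estimators along the run.

### 4.2 Convergence analysis of ZO-SGDA

Write $\tilde F=F_{\mu_2}$. It satisfies Assumption 2, so its maximizer $\tilde y(x)$ over $\mathcal Y$ is $\kappa$-Lipschitz. The next lemma controls the smoothing bias through function values, as is usual in bandit convex optimization [1]. This permits $\mu_2$ of order $\epsilon/\sqrt\kappa$.

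**Lemma 6.** Under Assumptions 2 and 3, $\|\tilde y(x)-y^*(x)\|^2\le\kappa\mu^2/2$.

*Proof.* Concavity and smoothness give $0\le F-\tilde F\le\mu^2/2$. By strong concavity, both $F(x,y^*)-F(x,\tilde y)$ and $\tilde F(x,\tilde y)-\tilde F(x,y^*)$ are at least $\frac\tau2\|\tilde y-y^*\|^2$. Their sum is at most $\mu^2/2$. □

The dual gradient need not vanish at a constrained maximizer, so we bound its growth.

**Lemma 7.** Under Assumptions 2–4, for all $x$,
$$\|\nabla F(x,y^*(x))\|^2\le8\kappa(\Phi(x)-\Phi^*)+20\kappa\Delta+10\|x-x_0\|^2.$$

*Proof.* Smoothness of $\Phi$ gives $\|\nabla\Phi(x)\|^2\le4\kappa(\Phi(x)-\Phi^*)$. Put $y^\circ=y^*(x_0)$ and $\rho=\|x-x_0\|$. Then
$$F(x,y^\circ)\ge\Phi(x_0)-\|\nabla\Phi(x_0)\|\rho-\rho^2/2\ge\Phi^*-2\kappa\Delta-\rho^2.$$
Smoothness and concavity of $F(x,\cdot)$, together with the optimality of $y^*(x)$, give
$$\|\nabla_yF(x,y^*(x))-\nabla_yF(x,y^\circ)\|^2\le2(\Phi(x)-F(x,y^\circ))\le2(\Phi(x)-\Phi^*)+4\kappa\Delta+2\rho^2.$$
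Assumption 4 gives $\|\nabla_yF(x,y^\circ)\|^2\le3(\Delta+\kappa\Delta+\rho^2)$. Combining these bounds proves the lemma. □

Let $\mathbb E_t$ denote expectation given the first $t$ iterations. Define $\bar x_0=x_0$ and $\bar x_{t+1}=\bar x_t+p(x_t-\bar x_t)$. We compare $y_t$ with $\tilde y(\bar x_t)$, which moves slowly even when $G_t$ is very noisy. Set
$$s_t=\mathbb E\|x_t-\bar x_t\|^2,\qquad\delta_t=\mathbb E\|y_t-\tilde y(\bar x_t)\|^2,$$
$$r_t=\mathbb E\|y_t-y^*(x_t)\|^2,\qquad g_t=\mathbb E\|\mathbb E_tG_t\|^2.$$
Let $W_t$ be the expectation of the bound of Lemma 1 at $(x_t,y_t)$.

**Lemma 8.** Under Assumptions 1–3 and the choice (14),
$$s_{t+1}\le(1-p)s_t+\eta^2g_t/p+\eta^2W_t,\tag{15}$$
$$\delta_{t+1}\le(1-p)\delta_t+4\kappa^2p\,s_t+\eta_y^2W_t,\tag{16}$$
$$r_t\le3\delta_t+3\kappa^2s_t+2\kappa\mu^2.\tag{17}$$

*Proof.* We have $x_{t+1}-\bar x_{t+1}=(1-p)(x_t-\bar x_t)-\eta G_t$. Separating the mean of $G_t$ from its fluctuation and using convexity of the squared norm gives (15).

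The point $w=\tilde y(\bar x_{t+1})$ is known at time $t$ and satisfies $w=P_{\mathcal Y}(w+\eta_y\nabla_y\tilde F(\bar x_{t+1},w))$. Since the projection is nonexpansive, $\delta_{t+1}\le\mathbb E\|Z\|^2+\eta_y^2W_t$, where
$$Z=y_t+\eta_y\nabla_y\tilde F(x_t,y_t)-w-\eta_y\nabla_y\tilde F(\bar x_{t+1},w).$$
The map $y\mapsto y+\eta_y\nabla_y\tilde F(x_t,y)$ is $(1-p)$-Lipschitz. Also $\|w-\tilde y(\bar x_t)\|\le\kappa p\|x_t-\bar x_t\|$ and $\eta_y=\kappa p$. Therefore
$$\|Z\|\le(1-p)\|y_t-\tilde y(\bar x_t)\|+2\kappa p\|x_t-\bar x_t\|.$$
Convexity of the square gives (16). Finally, (17) follows from Lemma 6 and the Lipschitz continuity of $\tilde y$. □

**Theorem 2 (Convergence Results).** Suppose that Assumptions 1–4 hold and $\epsilon^2\le\Delta/(\kappa+d)$. For all $m,b\ge1$, ZO-SGDA with the parameters (14) satisfies (5), and
$$T\le C\Big(\frac{\kappa^2\Delta}{\epsilon^2}+\frac{\kappa^3d\Delta^3}{m\epsilon^6}+\frac{\kappa^4d^2\sigma^2\Delta}{mb\,\epsilon^6}\Big).$$

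*Proof.* The bound on $T$ follows from (14). Let $0\le k\le T+1$, and suppose that $W_t\le W$ for all $t<k$. We derive a descent estimate and then show that $W_k\le W$. All sums below run over $t<k$.

Summing (15) and (16) gives
$$\sum s_t\le\frac{\eta^2}{p^2}\sum g_t+\frac{k\eta^2W}p,\qquad\sum\delta_t\le\frac{\delta_0}p+4\kappa^2\sum s_t+\frac{k\eta_y^2W}p.$$
Now $\kappa^2\eta^2/p^2=1/256$, $\kappa^2\eta^2/p=\kappa\eta/16$ and $\eta_y^2/p=16\kappa^3\eta$. Hence (17) implies
$$\sum r_t\le\frac{3\delta_0}p+\frac18\sum g_t+k(49\kappa^3\eta W+2\kappa\mu^2).\tag{18}$$

Next, $\|\mathbb E_tG_t-\nabla\Phi(x_t)\|^2\le2\mu^2+2\|y_t-y^*(x_t)\|^2$. Since $\Phi$ is $2\kappa$-smooth and $\kappa\eta\le1/4$,
$$\mathbb E\Phi(x_{t+1})\le\mathbb E\Phi(x_t)-\frac\eta2\mathbb E\|\nabla\Phi(x_t)\|^2-\frac\eta4g_t+\eta(\mu^2+r_t)+\kappa\eta^2W.$$
Lemma 6 gives $\delta_0\le2\|y_0-y^*(x_0)\|^2+\kappa\mu^2$, so $\Phi(x_0)-\Phi^*+3\eta\delta_0/p\le2\Delta$. By (14), $50\kappa^3\eta W+3\kappa\mu^2\le\epsilon^2/4$ and $k\eta\le9\Delta/\epsilon^2$. Summing the descent inequality and using (18), we obtain
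$$\mathbb E\Phi(x_k)-\Phi^*+\frac\eta2\sum\mathbb E\|\nabla\Phi(x_t)\|^2+\frac\eta8\sum g_t\le2\Delta+\frac{k\eta\epsilon^2}4\le5\Delta.\tag{19}$$

In particular, $\eta\sum g_t\le40\Delta$. Splitting $x_k-x_0$ into its drift and martingale parts gives
$$\mathbb E\|x_k-x_0\|^2\le2k\eta^2\sum g_t+2k\eta^2W\le721\Delta^2/\epsilon^2.$$
Unrolling (15) gives $\kappa^2s_j\le\frac{\kappa\eta}{16}(\sum g_t+W)\le3\kappa\Delta$ for all $j\le k$. Then (16) gives $\delta_k\le13\kappa\Delta$, and (17) gives $r_k\le49\kappa\Delta$. Using Lemma 7 and $\kappa\Delta\le\Delta^2/\epsilon^2$, we conclude that
$$\mathbb E\|\nabla F(x_k,y_k)\|^2\le2r_k+2\Big(60\kappa\Delta+\frac{7210\Delta^2}{\epsilon^2}\Big)\le\frac{14638\,\Delta^2}{\epsilon^2}.$$
Since also $d\mu^2\le\Delta^2/\epsilon^2$, this proves $W_k\le W$.

By induction, (19) holds for $k=T+1$. The left side of (5) is therefore at most $4\Delta/(\eta(T+1))+\epsilon^2/2\le\epsilon^2$. □

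Combining the two theorems and restoring $L$ gives the main result.

**Corollary 1.** Let $d_1=d_2\ge2$, $\kappa\ge4$ and $\epsilon^2\le L\Delta/\max\{10^4,\kappa+d\}$. For all $m,b\ge1$ and $\sigma\ge0$, with absolute implied constants,
$$T^*(m,b)=\Theta\Big(\frac{\kappa^2L\Delta}{\epsilon^2}+\frac{\kappa^3dL^3\Delta^3}{m\epsilon^6}+\frac{\kappa^4d^2\sigma^2L^3\Delta}{mb\,\epsilon^6}\Big).$$
In particular, with the best choice of $b$ or $m$, SD-ZO-SGDA and MD-ZO-SGDA have the same sample complexity on $\mathcal P$, namely
$$\Theta\big((\kappa^3d\Delta^2+\kappa^4d^2\sigma^2)L^3\Delta\,\epsilon^{-6}\big).$$
Their least iteration counts are $\Theta(\kappa^3dL^3\Delta^3\epsilon^{-6})$ and $\Theta(\kappa^2L\Delta\epsilon^{-2})$, respectively.

**Remark 2.** Additional directions thus reduce the number of iterations but not the order of the number of samples. MD-ZO-SGDA attains its best iteration count and its best sample count together when $m=\Theta((\kappa d\Delta^2+\kappa^2d^2\sigma^2)L^2\epsilon^{-4})$. The middle term of $T^*$ is a cost of independent random directions and not of the problem: when $\sigma=0$, the gradient can be approximated arbitrarily well from $d+1$ function values. Our lower bounds do not cover other estimators, time-varying parameters or averaged outputs. We have also not proved them under a prescribed bound on the diameter of $\mathcal Y$.

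## 5 An Example with a Fixed Constraint Set

The obstruction to SD-ZO-SGDA is already visible with a fixed dual set. Let $d_1=1$, $y=(y',\omega)\in\mathbb R^2$, and
$$f=F=\tfrac12xy'-\tfrac14\|y\|^2-\omega,\qquad\mathcal Y=[-1,1]\times[0,1].\tag{20}$$
This problem satisfies Assumptions 1–4 of [10] with $\sigma=0$, $L=1$ and $\tau=1/2$. Its primal gradient satisfies $|\Phi'(x)|=\min\{|x|,1\}/2$.

**Proposition 1.** For every $\eta_x,\eta_y>0$ there is $\rho>0$ such that SD-ZO-SGDA on (20) satisfies
$$\frac1{T+1}\sum_{t=0}^T\mathbb E|\Phi'(x_t)|^2\ge\frac{\rho^2}{80}$$
for every initial point, all $\mu_1,\mu_2,b$ and all $T\ge2$.

*Proof.* Choose $\rho\in(0,1]$ so small that
$$\rho+4\rho/\eta_x\le1/5,\qquad16\rho\le\eta_x\eta_y,\qquad4\rho\le\eta_x\min\{1,\eta_y/4\}.$$
Here $x_{t+1}=x_t-\eta_xy_t'/2$ exactly, so $x_{t+1}$ is known at time $t$. Suppose that $|x_t|,|x_{t+1}|\le\rho$. Then $|y'_t|\le4\rho/\eta_x$. For the direction $v=(\cos\vartheta,\sin\vartheta)$, the first coordinate of $H_t$ is
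$$\big[(x_t-y_t')\cos^2\vartheta-(1+\omega_t/2)\sin2\vartheta\big]-\tfrac12\mu_2\cos\vartheta.$$
With probability $1/2$ we have $|\sin2\vartheta|\ge1/\sqrt2$, and then the bracket has absolute value at least $1/2$. Replacing $v$ by $-v$ preserves the bracket and reverses the last term. So, with conditional probability at least $1/4$, this coordinate has absolute value at least $1/2$. In that event $|y'_{t+1}|\ge\min\{1,\eta_y/4\}$, and hence $|x_{t+2}|\ge\rho$.

Thus $\max\{|x_t|,|x_{t+1}|,|x_{t+2}|\}\ge\rho$ with probability at least $1/4$, for every $t$. Each of the $\lfloor(T+1)/3\rfloor\ge(T+1)/5$ disjoint triples contributes at least $\rho^2/16$ to the sum. □

Theorem 1(i) of [10] asserts an $\mathcal O(\epsilon^2)$ average with step-sizes independent of $\epsilon$, so it fails on (20). The cause is the co-coercivity step in [10, Lemma 3], which presumes $\nabla_yF(x,y^*(x))=0$. In (20), this gradient has norm at least one.
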